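\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\W{\mathcal{W}}
\def\P{\mathcal{P}}
\def\N{\mathcal{N}}
\def\sE{\mathsf{E}}
\def\sK{\mathsf{K}}
\def\sQ{\mathsf{Q}}
\def\tv{\mathsf{TV}}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}

\begin{document}

\title{A Level-Set Proof of the Contraction Formula\\ for $\sE_\gamma$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asoodeh, Diaz, and Calmon showed that, for $\gamma\geq1$, the contraction coefficient of a Markov kernel under $\sE_\gamma$-divergence is the supremum of the divergence between two of its rows, and that the coefficient is unchanged when $\gamma$ is replaced by $1/\gamma$. We give a simpler proof of this theorem in full generality. Earlier proofs decompose a signed measure, normalize its two parts, and pass to point masses by convexity. We instead fix one output event and write its probability as an integral over level sets. The contraction inequality then follows in a single display, using only the definition of the divergence and the tail formula for an expectation. The same display gives the known non-linear refinement of the theorem.
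\end{abstract}

\section{Introduction}

Suppose that a Markov chain
\begin{equation*}
X_1\to X_2\to\dots\to X_{n+1}
\end{equation*}
is run from two different initial laws. To bound how well the two runs can be told apart at the end, it is enough to know how much each step shrinks a divergence. We therefore fix a single Markov kernel $\sK:\D\to\P(\W)$ and compare two input laws $\mu,\nu$ with the output laws $\mu\sK,\nu\sK$.

The divergence suited to differential privacy is the $\sE_\gamma$-divergence, or hockey-stick divergence. For $\gamma>0$ it is given by
\begin{equation}\label{eq:Egamma}
\sE_\gamma(\mu\|\nu)\coloneqq\sup_{A}\,[\mu(A)-\gamma\nu(A)]-(1-\gamma)^+,
\end{equation}
and the associated \emph{contraction coefficient} of $\sK$ is
\begin{equation}\label{eq:eta}
\eta_\gamma(\sK)\coloneqq\sup_{\substack{\mu,\nu\in\P(\D):\\ \sE_\gamma(\mu\|\nu)\neq0}}\frac{\sE_\gamma(\mu\sK\|\nu\sK)}{\sE_\gamma(\mu\|\nu)}.
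\end{equation}
At $\gamma=1$ the divergence is the total variation distance $\tv$, and a classical theorem of Dobrushin \cite{Dobrushin} says that point masses suffice in \eqref{eq:eta}. The main result of Asoodeh, Diaz, and Calmon \cite[Theorem~2]{ADC} (see also \cite{ADCisit}) is that they suffice for every $\gamma\geq1$, and that $\eta_\gamma=\eta_{1/\gamma}$. This result underlies their treatment of local privacy and of noisy iterative algorithms, and it has since been used to bound mixing times \cite{Zamanlooy,Daeijavad}. The purpose of this paper is to prove it more simply.

\subsection{Main Contributions}

\noindent\textbf{A proof by level sets:} We restate \cite[Theorem~2]{ADC} as Theorem~\ref{thm:main} and prove it directly from \eqref{eq:Egamma}. Given an output event $A$, we compare $\mu$ and $\gamma\nu$ only on the level sets $\{x:\sK(A|x)>s\}$. At low levels this set is the whole space, so the difference is exactly $1-\gamma$. At all other levels it is at most $\sE_\gamma(\mu\|\nu)$. Integrating over $s$ gives the contraction inequality. No auxiliary measure is constructed, and neither $\gamma=1$ nor $\sE_\gamma(\mu\|\nu)=0$ is a separate case.

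\noindent\textbf{No loss of strength:} The shortest earlier proof also gives a sharper, non-linear inequality. Proposition~\ref{prop:curve} shows that ours gives it too, by stopping one step early.

\subsection{Additional Related Work}\label{sec:related}

The substance of the theorem is the upper bound on $\eta_\gamma(\sK)$, for which we know of two earlier arguments. The proof in \cite{ADC} quotes Dobrushin's theorem for $\gamma=1$. For $\gamma>1$, it rewrites $\sE_\gamma$ as a total variation norm, takes the Hahn--Jordan decomposition of $\mu-\gamma\nu$, integrates against the product of the two normalized parts, and applies the triangle inequality twice. Hirche, Rouz\'e, and Stilck Fran\c{c}a \cite[Theorem~II.2]{HRF} carry this argument over to quantum channels.

The second argument is shorter. It goes back to Balle, Barthe, Gaboardi, and Geumlek \cite[Theorem~1(2)]{Balle}, whose result on privacy amplification already implies the upper bound. Its quantum form appears in Shi and Wang \cite[Lemma~10]{ShiWang} and, in part, in Nuradha, George, and Hirche \cite[Lemma~1]{NGH}. With $t=\sE_\gamma(\mu\|\nu)$, its steps are as follows.
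\begin{enumerate}
\item Split $\mu-\gamma\nu$ into its positive and negative parts.
\item Set aside the case $t=0$, compute the masses of the two parts, and normalize them into probability measures $\mu',\nu'$.
\item Deduce that $\sE_\gamma(\mu\sK\|\nu\sK)=t\,\sE_\beta(\mu'\sK\|\nu'\sK)$, where $\beta=1+(\gamma-1)/t$.
\item Replace $\beta$ by $\gamma$, using monotonicity of the divergence in its parameter.
\item Replace $\mu',\nu'$ by point masses, using joint convexity of the divergence.
\end{enumerate}
On a general space, the first step calls for the Hahn--Jordan or Radon--Nikodym theorem, and the last for convexity under integral mixtures. Our proof needs no decomposition, normalization, second parameter, or convexity. The two input points enter only through the supremum and infimum of a real function, and all that remains of the fourth step is the inequality $t\leq1$.

Two ingredients of our proof are standard. Integrating a privacy inequality over level sets in order to compare expectations is a familiar device in differential privacy; see, e.g., \cite{Dwork}. Bounding $\int g\,\dd\mu-\int g\,\dd\nu$ by $(\sup g-\inf g)\,\tv(\mu,\nu)$ is the classical dual approach to Dobrushin's coefficient (see, e.g., \cite{DLM}), and our estimate reduces to this bound at $\gamma=1$. What we add is the observation that, for $\gamma>1$, the levels below $\inf g$ make a negative contribution which is large enough to give the exact coefficient. The two easy parts of the theorem, the lower bound and the reciprocity relation, are handled essentially as in \cite{ADC}.

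\subsection{Paper Organization}

Section~\ref{sec:contraction} states the theorem and its non-linear refinement. Section~\ref{sec:privacy} recovers the two consequences on which the applications in \cite{ADC} are built. The proofs are in the Appendix. That of the main theorem, in Appendix~\ref{app:main}, depends on no other result in the paper.

\subsection{Notation}

Throughout, $\D$ and $\W$ are non-empty measurable spaces, and the singletons of $\D$ are measurable. This includes the subsets of Euclidean spaces considered in \cite{ADC}. We write $\P(\D)$ for the probability measures on $\D$, $\delta_x$ for the point mass at $x$, and $a^+$ for $\max\{a,0\}$. Suprema over sets range over measurable sets, and the supremum in \eqref{eq:eta} is zero if no pair is admissible. The output law of a kernel is $\mu\sK(A)=\int\sK(A|x)\,\mu(\dd x)$. We abbreviate $\mu(\{x:g(x)>s\})$ to $\mu(g>s)$. The usual tail formula for the expectation of a measurable function $g:\D\to[0,M]$ then reads
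\begin{equation}\label{eq:tail}
\int g\,\dd\mu=\int_0^M\mu(g>s)\,\dd s.
\end{equation}

\section{The Contraction Coefficient under $\sE_\gamma$-Divergence}\label{sec:contraction}

We begin with the theorem of Asoodeh, Diaz, and Calmon.

\begin{theorem}[{\cite[Theorem~2]{ADC}}]\label{thm:main}
Every Markov kernel $\sK:\D\to\P(\W)$ satisfies
\begin{equation}\label{eq:main}
\eta_\gamma(\sK)=\sup_{x_1,x_2\in\D}\sE_\gamma(\sK(\cdot|x_1)\|\sK(\cdot|x_2))\qquad\text{for }\gamma\geq1,
\end{equation}
and
\begin{equation}\label{eq:recip}
\eta_\gamma(\sK)=\eta_{1/\gamma}(\sK)\qquad\text{for }0<\gamma<1.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. It yields
\begin{equation}\label{eq:sdpi}
\sE_\gamma(\mu\sK\|\nu\sK)\leq\eta_\gamma(\sK)\,\sE_\gamma(\mu\|\nu)
\end{equation}
for all $\mu$ and $\nu$, including the pairs excluded from \eqref{eq:eta}.

\begin{remark}
The constant obtained from the level sets depends only on how the lowest ones are treated. Let $m$ and $M$ be the infimum and supremum of $\sK(A|\cdot)$. Treating the levels below $m$ like all the others gives the factor $M\leq1$, which is the data processing inequality. Discarding them gives $M-m$, which is the bound by Dobrushin's coefficient. Keeping their negative contribution gives $M-\gamma m$, whose supremum over $A$ is the right-hand side of \eqref{eq:main}.
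\end{remark}

We turn to the non-linear refinement. It concerns the curve
\begin{equation*}
F_\gamma(t)\coloneqq\sup\{\sE_\gamma(\mu\sK\|\nu\sK):\ \sE_\gamma(\mu\|\nu)\leq t\},
\end{equation*}
studied in \cite{Zamanlooy,NGH}.

\begin{proposition}\label{prop:curve}
If $\gamma\geq1$ and $0<t\leq1$, then $F_\gamma(t)=t\,\eta_\beta(\sK)$, where $\beta=1+(\gamma-1)/t$.
\end{proposition}

The upper bound here is due to Balle et al.\ \cite[Theorem~1(2)]{Balle}; see also \cite[Lemma~1]{NGH}. In Appendix~\ref{app:curve} we read it off from the proof of Theorem~\ref{thm:main} and check that two-point inputs match it.

\section{Consequences for Local Privacy and Gaussian Chains}\label{sec:privacy}

Let $\eps\geq0$ and $\delta\in[0,1]$. A kernel $\sK$ is \emph{$(\eps,\delta)$-locally differentially private} (LDP) if $\sK(A|x_1)\leq e^\eps\sK(A|x_2)+\delta$ for all $x_1$, $x_2$, and $A$. This says precisely that the right-hand side of \eqref{eq:main} is at most $\delta$ when $\gamma=e^\eps$, which gives the first consequence.

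\begin{corollary}[{\cite[Theorem~3]{ADC}}]
The $(\eps,\delta)$-LDP kernels are exactly those with $\eta_{e^\eps}(\sK)\leq\delta$.
\end{corollary}

The second consequence concerns Gaussian channels with bounded inputs. Let $\sQ$ be the upper tail of the standard normal distribution. For $\gamma\geq1$, put $\theta_\gamma(0)=0$ and
\begin{equation*}
\theta_\gamma(r)\coloneqq\sQ\Big(\frac{\log\gamma}{r}-\frac r2\Big)-\gamma\,\sQ\Big(\frac{\log\gamma}{r}+\frac r2\Big),\qquad r>0.
\end{equation*}

\begin{corollary}[{cf.\ \cite[Theorem~1]{ADC}}]\label{cor:gauss}
Let $\D=\{x\in\R^d:\|x\|\leq\rho\}$. In the chain $X_1\to Y_1\to X_2\to\dots\to Y_n\to X_{n+1}$, let $Y_k$ have law $\N(x,\sigma_k^2\mathbf I_d)$ given $X_k=x$, with $\sigma_k>0$, and let each step $Y_k\to X_{k+1}$ be an arbitrary kernel from $\R^d$ to $\D$. If the initial laws $\mu_1,\mu_1'\in\P(\D)$ produce the laws $\mu_{n+1},\mu_{n+1}'$ of $X_{n+1}$, then, for every $\gamma>0$,
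\begin{equation*}
\sE_\gamma(\mu_{n+1}\|\mu'_{n+1})\leq\sE_\gamma(\mu_1\|\mu_1')\prod_{k=1}^n\theta_{\max\{\gamma,1/\gamma\}}\Big(\frac{2\rho}{\sigma_k}\Big).
\end{equation*}
\end{corollary}

See Appendix~\ref{app:gauss} for the proof. In the notation of \cite[Theorem~1]{ADC} the radius is $\rho=\sqrt{dA}$, and the numerator above is printed as $2dA$. We read this as a misprint for the diameter $2\sqrt{dA}$, which is the value given by \cite[Proposition~1]{ADC}.

\begin{thebibliography}{99}\small

\bibitem{Dobrushin}
R.~L. Dobrushin, ``Central limit theorem for nonstationary Markov chains.~I,'' \emph{Theory Probab. Appl.}, vol.~1, no.~1, pp.~65--80, 1956.

\bibitem{ADC}
S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``Contraction of $\sE_\gamma$-divergence and its applications to privacy,'' arXiv:2012.11035, 2020.

\bibitem{ADCisit}
S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``Privacy amplification of iterative algorithms via contraction coefficients,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020, arXiv:2001.06546.

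\bibitem{Zamanlooy}
B.~Zamanlooy, S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``$\sE_\gamma$-mixing time,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024.

\bibitem{Daeijavad}
A.~Daeijavad and S.~Asoodeh, ``Local and global contraction principles for MCMC mixing,'' arXiv:2606.03033, 2026.

\bibitem{HRF}
C.~Hirche, C.~Rouz\'e, and D.~Stilck Fran\c{c}a, ``Quantum differential privacy: An information theory perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023, arXiv:2202.10717.

\bibitem{Balle}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek, ``Privacy amplification by mixing and diffusion mechanisms,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2019, arXiv:1905.12264.

\bibitem{ShiWang}
X.~Shi and Y.~Wang, ``Quantum probabilistic local differential privacy: Exact profiles, contraction, and private inference,'' arXiv:2607.06307, 2026.

\bibitem{NGH}
T.~Nuradha, I.~George, and C.~Hirche, ``Non-linear strong data-processing for quantum hockey-stick divergences,'' arXiv:2512.16778, 2025.

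\bibitem{Dwork}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2015.

\bibitem{DLM}
P.~Del~Moral, M.~Ledoux, and L.~Miclo, ``On contraction properties of Markov kernels,'' \emph{Probab. Theory Related Fields}, vol.~126, pp.~395--420, 2003.

\bibitem{BalleWang}
B.~Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2018.

\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\gamma\geq1$, and let $c$ denote the right-hand side of \eqref{eq:main}.

\emph{Upper bound.} Fix $\mu,\nu\in\P(\D)$ and put $t=\sE_\gamma(\mu\|\nu)$, which lies in $[0,1]$ by \eqref{eq:Egamma}. Fix a measurable set $A\subset\W$, and let $m$ and $M$ be the infimum and supremum of $g(x)=\sK(A|x)$. Then
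\begin{equation}\label{eq:rows}
M-\gamma m=\sup_{x_1,x_2\in\D}\,[\sK(A|x_1)-\gamma\sK(A|x_2)]\leq c.
\end{equation}
The difference $\mu(g>s)-\gamma\nu(g>s)$ equals $1-\gamma$ for $s<m$, since then $\{g>s\}=\D$. For $s\geq m$ it is at most $t$, by \eqref{eq:Egamma}. Hence the tail formula \eqref{eq:tail} gives
\begin{equation}\label{eq:key}
\begin{aligned}
\mu\sK(A)-\gamma\,\nu\sK(A)&=\int_0^M[\mu(g>s)-\gamma\nu(g>s)]\,\dd s\\
&\leq(M-m)\,t-(\gamma-1)\,m\;\leq\;(M-\gamma m)\,t\;\leq\;c\,t,
\end{aligned}
\end{equation}
where the second inequality holds because $(\gamma-1)m\geq(\gamma-1)mt$. Taking the supremum over $A$ yields $\sE_\gamma(\mu\sK\|\nu\sK)\leq c\,\sE_\gamma(\mu\|\nu)$, so $\eta_\gamma(\sK)\leq c$.

\emph{Lower bound.} If $x_1\neq x_2$, the set $\{x_1\}$ shows that $\sE_\gamma(\delta_{x_1}\|\delta_{x_2})=1$, so the ratio in \eqref{eq:eta} for this pair is $\sE_\gamma(\sK(\cdot|x_1)\|\sK(\cdot|x_2))$. Pairs with $x_1=x_2$ contribute zero to $c$. Thus $\eta_\gamma(\sK)\geq c$, and \eqref{eq:main} follows.

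\emph{Reciprocity.} Now let $0<\gamma<1$. For any two probability measures and any measurable set $A$,
\begin{equation*}
\mu(A)-\gamma\nu(A)-(1-\gamma)=\gamma\,[\nu(A^{\mathsf c})-\gamma^{-1}\mu(A^{\mathsf c})],
\end{equation*}
and therefore $\sE_\gamma(\mu\|\nu)=\gamma\,\sE_{1/\gamma}(\nu\|\mu)$. Applying this to the numerator and the denominator in \eqref{eq:eta} proves \eqref{eq:recip}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:curve}}\label{app:curve}

The first inequality in \eqref{eq:key} uses only that $\sE_\gamma(\mu\|\nu)\leq t$. Its right-hand side equals $t(M-\beta m)$, which is at most $t\,\eta_\beta(\sK)$ by \eqref{eq:rows} and \eqref{eq:main} with $\beta$ in place of $\gamma$. Hence $F_\gamma(t)\leq t\,\eta_\beta(\sK)$.

Conversely, take $\mu=t\delta_{x_1}+(1-t)\delta_{x_2}$ and $\nu=\delta_{x_2}$. Then $\mu-\gamma\nu=t(\delta_{x_1}-\beta\delta_{x_2})$, so
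\begin{equation*}
\sE_\gamma(\mu\|\nu)\leq t\qquad\text{and}\qquad\sE_\gamma(\mu\sK\|\nu\sK)=t\,\sE_\beta(\sK(\cdot|x_1)\|\sK(\cdot|x_2)).
\end{equation*}
Taking the supremum over $x_1,x_2$ and using \eqref{eq:main} gives $F_\gamma(t)\geq t\,\eta_\beta(\sK)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

We first recall the standard Gaussian computation \cite{BalleWang}. Let $\gamma\geq1$, and write $x_1-x_2=\sigma ru$ with $r>0$ and $\|u\|=1$. The likelihood ratio of $\N(x_1,\sigma^2\mathbf I_d)$ to $\N(x_2,\sigma^2\mathbf I_d)$ at $y$ is $e^{rz-r^2/2}$, where $z=\langle y-x_2,u\rangle/\sigma$. These two laws give the half-space $\{z>s\}$ the masses $\sQ(s-r)$ and $\sQ(s)$, respectively. The supremum in \eqref{eq:Egamma} is attained on the set where the ratio exceeds $\gamma$, which is the half-space with $s=(\log\gamma)/r+r/2$. Thus
\begin{equation*}
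\sE_\gamma(\N(x_1,\sigma^2\mathbf I_d)\|\N(x_2,\sigma^2\mathbf I_d))=\max_{s\in\R}\,[\sQ(s-r)-\gamma\sQ(s)]=\theta_\gamma(r),
\end{equation*}
and the middle expression shows that $\theta_\gamma$ is non-decreasing.

Now let $\gamma>0$. Since $\D$ has diameter $2\rho$, Theorem~\ref{thm:main} shows that the step $X_k\to Y_k$ has contraction coefficient $\theta_{\max\{\gamma,1/\gamma\}}(2\rho/\sigma_k)$. It also shows that every kernel, and in particular the step $Y_k\to X_{k+1}$, has coefficient at most one. Applying \eqref{eq:sdpi} to each of the $2n$ steps completes the proof.\hfill$\square$

\end{document}
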